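\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\varepsilon}
\def\D{\mathcal D}
\def\sgn{\operatorname{sgn}}
\def\dist{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent{\it #1}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}

\begin{document}
\title[The Prentice--Pyke theorem in high dimensions]{The Prentice--Pyke theorem in high dimensions: the distribution of regularized likelihood estimators in case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fixed number of covariates, the logistic slope estimator has the same limit law under case-control and prospective sampling. We prove a high-dimensional version of this theorem of Prentice and Pyke for the $\ell_1$ penalized estimator. With $N$ subjects, $M$ covariates and a fit of effective size $s$, the two distributions of the entire slope vector are within total variation distance of order $s\log^2(e+M/s)/N$. Thus the selected model, the signs and all estimated odds ratios have nearly the same joint law under the two schemes. No incoherence or minimum signal condition is needed. The result holds for sub-Gaussian covariates with a Gaussian-smoothed component and, if the criterion is randomized, for all nondegenerate sub-Gaussian covariates. We show that neither the factor $s$ nor the square of the logarithm can be improved, and that some smoothing is necessary. For the maximum likelihood estimator with $\log N\le M\le cN$, the worst-case distance is of exact order $M/N$.
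\end{abstract}
\maketitle

\section{Introduction}

A case-control study fixes the numbers of diseased and healthy subjects in advance and records $M$ covariates on each subject. The data are then usually analyzed by logistic regression, as if disease status had been sampled at random. When $M$ is large, a penalty is added to select variables. We ask whether the resulting estimator has the distribution that it would have had under random sampling.

Let $Y=1$ label the cases and $Y=0$ the controls, and let $\PP^y$ be the law of $X\in\RR^M$ given $Y=y$. The logistic model with slope $\beta^*$ states that, for some $\alpha\in\RR$,
\begin{equation}\label{model}
d\PP^1(x)=\exp(\alpha+\beta^{*\top}x)\,d\PP^0(x).
\end{equation}
Let $I^*$ be the support of $\beta^*$ and $k^*=|I^*|$. The {\it retrospective} scheme draws $n_1$ observations from $\PP^1$ and $N-n_1$ from $\PP^0$, independently. The {\it prospective} scheme draws $N$ i.i.d.\ pairs $(X_i,Y_i)$ with the same conditional laws and $\PP(Y_i=1)=n_1/N$. It is an ordinary logistic regression model with slope $\beta^*$. Anderson (1972) and Prentice and Pyke (1979) established two facts.

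\medskip
\noindent (1) The two likelihoods lead to the same estimator of $\beta^*$.

\smallskip
\noindent (2) For fixed $M$, this estimator has the same limit law under the two schemes.
\medskip

In fixed dimension, the theory was extended to estimating equations by Carroll, Wang and Wang (1995), to efficiency by Breslow, Robins and Wellner (2000), and to sampling from a study base by Arratia, Goldstein and Langholz (2005). Fokianos (2008) studied penalized estimators in the same regime.

Bunea and Barbu (2009) took up the case of large $M$. They proved (1) for every penalty on the slope. In place of (2), they derived rates of convergence and selection consistency for the $\ell_1$ penalty under retrospective sampling, and observed that these parallel the prospective results of van de Geer (2008) and Bunea (2008). Byrne and Dawid (2014) point out that the profile likelihood argument for (1) and (2) gives the value of a penalized estimator but not its covariance. We know of no comparison of the two distributions when $M$ grows.

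Let $\wh\beta$ be the $\ell_1$ penalized estimator, $\wh I$ its support, and
\[
\D=\sup_{\mathcal A}\big|\PP_{retro}(\wh\beta\in\mathcal A)-\PP_{pros}(\wh\beta\in\mathcal A)\big|,
\]
where the supremum is over all Borel subsets of $\RR^M$. We show the following.

\medskip
\noindent (I) If the covariate law has a Gaussian-smoothed component and the fit has effective size $s$, then $\D$ is at most of order $s\log^2(e+M/s)/N$. This gives $\D\lesssim (k^*\vee1)\log^2(M\vee N)/N$ at the usual tuning level, and $\D\lesssim(M+\log N)/N$ without a penalty.

\smallskip
\noindent (II) The same bounds hold for discrete covariates, such as genotypes, if a small Gaussian linear term is added to the criterion.

\smallskip
\noindent (III) The bound is sharp at both ends of the sparsity scale. Without a penalty, $\D$ can be of order $M/N$. With a bounded expected model size and $\log M\asymp\sqrt N$, even $\PP(\wh I=I^*)$ can have different limits under the two schemes.
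\medskip

These results cannot be obtained by comparing the laws of the data. The retrospective law is the prospective law conditioned on an event of probability of order $N^{-1/2}$, so the two are asymptotically singular. This is in contrast with the unlabelled samples studied by Han and Niles-Weed (2024). Conditioning shows only that events of prospective probability $o(N^{-1/2})$ remain rare. Nor can one compare limit laws, since in this generality $\wh\beta$ has none.

We prove instead that the probability of any event concerning $\wh\beta$ is an almost convex function of the number of cases. The proof starts from a density for $\wh\beta$ obtained by inverting the optimality conditions. For penalized estimators this device is due to Zhou (2014) and Tian Harris et al.\ (2016); see also Zhu and Barber (2023). We show that the effects of two additional observations on this density are nearly multiplicative. A second difference in the number of cases is then a square, up to a small error.

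Section 2 defines the estimator and explains why almost convexity suffices. Sections 3, 4 and 5 contain (I), (II) and (III), and Section 6 concludes. The proofs are in the Appendix.

\section{Penalized logistic regression under the two sampling schemes}

For a deterministic $\lambda\ge0$, let $(\wh\delta,\wh\beta)$ minimize
\begin{equation}\label{crit}
\sum_{i=1}^N\Big\{\log\big(1+e^{\delta+\beta^\top X_i}\big)-Y_i(\delta+\beta^\top X_i)\Big\}+N\lambda|\beta|_1 .
\end{equation}
If there are several minimizers, we take one with the fewest non-zero slopes, by a measurable rule that ignores the order of the observations. If there is none, we set $\wh\beta=(1,\dots,1)$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_0$ for the number of non-zero coordinates.

\head{Assumption 1.} For a constant $K\ge2$:

(i) $1/K\le n_1/N\le1-1/K$ and $|\beta^*|\le K$.

(ii) $\EE\exp\{(\xi^\top X/K)^2\}\le2$ under $\PP^0$ and $\PP^1$, for every unit vector $\xi$.

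(iii) The covariance matrix of $\PP^0$ is at least $K^{-1}I_M$.

\medskip
The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$.

Let $\PP_m$ be the law of a sample of $m$ cases and $N-m$ controls, and let $b(m)$ be the ${\rm Bin}(N,n_1/N)$ probabilities. Up to the order of the observations, $\PP_{retro}=\PP_{n_1}$ and $\PP_{pros}=\sum_mb(m)\PP_m$.

\begin{lemma}\label{convex}
Let Assumption 1(i) hold and let $\mathcal B\subseteq\RR^M$ be a Borel set. Suppose that for each $m$ with $|m-n_1|\le N/(2K)$ there is $\eta_m\ge0$ such that
\begin{equation}\label{second}
\PP_{m+1}(\wh\beta\in\mathcal A)-2\PP_m(\wh\beta\in\mathcal A)+\PP_{m-1}(\wh\beta\in\mathcal A)\ge-\eta_m
\end{equation}
for all Borel $\mathcal A\subseteq\mathcal B$. Then, with the sum taken over these $m$,
\[
\D\lesssim N\sum_m b(m)\eta_m+\PP_{pros}(\wh\beta\notin\mathcal B)+N^{-1}.
\]
\end{lemma}

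\section{Equivalence of the retrospective and prospective distributions}

\noindent{\it Assumption 2.} For some probability measure $\nu$ on $\RR^M$,
\[
\PP^0\ge K^{-1}\,\nu*\mathcal N(0,K^{-1}I_M).
\]

\head{Remark.} Only a fixed fraction of the control distribution has to be smooth. Suppose that $X\sim\mathcal N(0,\Sigma)$ in the population, the eigenvalues of $\Sigma$ are bounded above and below, $|\beta^*|$ is bounded, and the prevalence is at most $1/2$. Relative to $\mathcal N(0,\Sigma)$, the density of $\PP^0$ then lies between $ce^{-(\beta^{*\top}x)^2/2}$ and $2$, and that of $\PP^1$ is at most $4e^{\beta^{*\top}x}$. So both assumptions hold, however rare the disease. This covers the two Gaussian designs of Bunea and Barbu (2009).

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold, and let $s$ be an integer with
\begin{equation}\label{size}
s\ge\max\{1,k^*,\EE_{pros}|\wh I|\},\qquad s\log(e+M/s)\ge\log N+N\lambda^2k^*.
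\end{equation}
Then
\[
\D\le C\left\{\frac{s\log^2(e+M/s)}{N}+\PP_{pros}(|\wh I|>s)\right\}.
\]
\end{theorem}

The term $N\lambda^2k^*$ accounts for the shrinkage bias. The model size has to be controlled under the prospective scheme only, and the following corollary does this in the main cases.

\begin{corollary}\label{cor}
Let Assumptions 1 and 2 hold.

(i) If $\lambda=0$, then $\D\le C(M+\log N)/N$.

(ii) If $\lambda\ge C\sqrt{\log(M\vee N)/N}$, then $\D\le C(k^*\vee1)\lambda^2\log(eM)$.

(iii) For any $\lambda$, put $s_0=\max\{1,k^*,\EE_{pros}|\wh I|\}$ and $\Lambda_0=\log(e+M/s_0)$. If $s_0\Lambda_0^2/N\to0$ and $\lambda^2k^*\Lambda_0\to0$, then $\D\to0$.
\end{corollary}

Every function of $\wh\beta$ inherits these bounds. Examples are the selected set, the false discovery proportion, and the estimated odds ratio function $x\mapsto\exp\{\wh\beta^\top(x-x_0)\}$. In particular,
\[
\sum_{S}\big|\PP_{retro}(\wh I=S)-\PP_{pros}(\wh I=S)\big|\le2\D .
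\]
Bunea and Barbu (2009) compared the two probabilities of correct selection under incoherence and minimum signal conditions that make both tend to one. The display shows that they agree whether selection succeeds, fails, or is in transition. More generally, any probability statement about $\wh\beta$ proved for i.i.d.\ data holds for case-control data up to the error $\D$, with the same tuning parameter and the same constants.

\section{Variable selection with discrete covariates}

Independent genotypes, as in the SNP design of Bunea and Barbu (2009), satisfy Assumption 1 but not Assumption 2. The missing smoothness can be supplied by the randomization used in selective inference (Tian and Taylor, 2018).

\begin{theorem}\label{rand}
Let $K^{-1}\le\sigma\le K$, and let $G\sim\mathcal N(0,I_M)$ be independent of the data. Define $\wh\beta$ by subtracting $\sigma\sqrt N\,G^\top\beta$ from (\ref{crit}). Then Theorem \ref{main} and Corollary \ref{cor} hold under Assumption 1 alone.
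\end{theorem}

Each score is perturbed by a fixed fraction of its standard deviation, and this fraction may be as small as one likes.

\section{Sharpness of the conditions}

\begin{theorem}\label{lower}
Let $\beta^*=0$ and let $\wh\beta$ be given by (\ref{crit}).

(i) Let $X\sim\mathcal N(0,I_M)$ and $\lambda=0$. There is an absolute constant $C$ such that, whenever $C\le M\le N/C$, we have $\D\ge M/(CN)$ for some $n_1\in[N/10,9N/10]$.

(ii) Let $X\sim\mathcal N(0,I_M)$, $n_1=2N/5$ and $\log M/\sqrt N\to a\in(0,\infty)$. There is a tuning sequence for which $\EE_{pros}|\wh I|$ is bounded, while $\PP_{retro}(\wh I=I^*)$ and $\PP_{pros}(\wh I=I^*)$ have different limits.

(iii) Let $M=1$, $X\sim{\rm Bernoulli}(1/2)$, $n_1=N/2$ and $\lambda=0$. Then $\D\to1$.
\end{theorem}

By (i) and Corollary \ref{cor}(i), the two laws of the maximum likelihood estimator merge, uniformly under our assumptions, when $M=o(N)$, and they fail to do so when $M/N$ is a small positive constant. The latter is the regime of Sur and Cand\`es (2019). Part (ii) shows that the square of the logarithm is needed, so the usual sparsity scaling $s\log M=o(N)$ does not suffice. Part (iii) shows that Assumption 2 cannot simply be dropped: for a $2\times2$ table, the exact value of the odds ratio reveals the sampling scheme.

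\section{Conclusions}

\noindent 1. The distributional part of the Prentice--Pyke theorem holds in total variation for the $\ell_1$ penalized estimator, as long as $s\log^2(e+M/s)=o(N)$. In this range the case-control design needs no separate distribution theory for $\wh\beta$.

\medskip
\noindent 2. The range cannot be enlarged for $s=M$ or for bounded $s$. We have not proved a lower bound for intermediate $s$.

\medskip
\noindent 3. Our results concern a deterministic $\lambda$. They do not cover data-driven tuning, or the law of $\wh I$ for discrete covariates without randomization.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $p(t)=e^t/(1+e^t)$ and $w=p(1-p)$. Let $\gamma,\phi,\bar\Phi$ be the standard normal law, density and upper tail. Let $|v|_{(s)}=\max_{|S|\le s}|v_S|$. We use standard sub-Gaussian and Vapnik--Chervonenkis inequalities as in Vershynin (2018).

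\pf{Lemma \ref{convex}} We may assume that $N$ is large. Let $B\sim{\rm Bin}(N,n_1/N)$, $\bar\eta=N\sum b(m)\eta_m$, and $f(m)=\PP_m(\wh\beta\in\mathcal A)$ with $\mathcal A\subseteq\mathcal B$. Summation by parts gives
\[
\EE f(B)-f(n_1)=\sum_m W_m\{f(m+1)-2f(m)+f(m-1)\},
\]
where $W_m=\EE(B-m)_+$ for $m\ge n_1$ and $W_m=\EE(m-B)_+$ for $m\le n_1$. For $m\ge n_1$,
\[
W_m\le\EE(B-n_1)1_{\{B>m\}}=(N-m)\frac{n_1}{N}b(m)\le Nb(m),
\]
and $W_m\le Nb(m)$ for $m\le n_1$ by symmetry. The terms with $|m-n_1|>N/(2K)$ contribute $O(Ne^{-cN})$. So $f(n_1)\le\EE f(B)+\bar\eta+C/N$, and hence
\[
\D\le\bar\eta+C/N+u(n_1),\qquad u(m)=\PP_m(\wh\beta\notin\mathcal B).
\]
By (\ref{second}) with $\mathcal A=\mathcal B$, the second differences of $u$ are at most $\eta_m$. Let $\ell=\lceil\sqrt N\rceil$, so that $b(m)\gtrsim1/\ell$ on $[n_1,n_1+2\ell]$. Comparing $u\ge0$ with its chord on this interval gives $u(m)\ge u(n_1)/2-C\bar\eta$ for $n_1\le m\le n_1+\ell$. Multiplying by $b(m)$ and summing yields $u(n_1)\lesssim\EE u(B)+\bar\eta$. $\blacksquare$

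\pf{Theorems \ref{main} and \ref{rand}} We prove the bound of Theorem \ref{main} for both estimators. The corollary is proved for both afterwards. Put
\[
\Lambda=\log(e+M/s),\qquad \rho=\sqrt{s\Lambda/N},\qquad \eps=\rho\sqrt\Lambda .
\]
We may assume that $\eps$ is smaller than a suitable constant, and hence that $N$ is large. There are at most $e^{2s\Lambda}$ sets of at most $s$ covariates, and $e^{-s\Lambda}\le1/N$. By Lemma \ref{convex} it suffices to prove (\ref{second}) with
\begin{equation}\label{goal}
\mathcal B=\{|\beta|_0\le s\},\qquad \eta_m=\frac{C\eps^2}{N}\Big(1+\frac{\EE_m|\wh I|}{s}\Big).
\end{equation}

Fix $m$. Take a {\it base sample}, indexed by $i$, of $m_1=m-1$ cases and $m_0=N-m-1$ controls. Add two observations $z_k=(x_k,y_k)$, $k=1,2$. According to their labels, the full sample has law $\PP_{m+1}$, $\PP_m$ or $\PP_{m-1}$. Let
\[
\mathcal Z=\{(x,y):|x|_{(s)}\le C\sqrt{s\Lambda}\}.
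\]
By a net argument, $\mathcal Z$ has probability at least $1-N^{-2}$ in either class. Let $\mu_y$ be the law of an observation from class $y$, restricted to $\mathcal Z$, and put $\mu=\mu_1-\mu_0$.

We next isolate a Gaussian vector $\omega$. For Theorem \ref{rand}, put $\iota=1$, $a_i=0$, $\wt X_i=X_i$ and $\omega=\sigma G/\sqrt N$.

For Theorem \ref{main}, put $\iota=0$. Assumption 1 gives $|\alpha|\lesssim1$, so that $\min(1,e^{\alpha+t})\gtrsim e^{-t^2/2}$. Multiply the measure in Assumption 2 by $e^{-(\beta^{*\top}x)^2/2}$. The result has mass at least $c$, and is a mixture of Gaussians with covariance $(KI_M+\beta^*\beta^{*\top})^{-1}$. Hence $\PP^0$ and $\PP^1$ both dominate $cQ$, for a probability measure $Q=\nu_1*\mathcal N(0,\sigma^2I_M)$ with $\sigma^2=(K+K^2)^{-1}$.

For a small constant $c_1$, mark each base observation of class $y$ independently with probability $c_1N/m_y$. Draw the marked observations from $Q$, with Gaussian summands $\sigma G_i$, and draw the others from the remainder of $\PP^y$. Put $a_i=2Y_i-1$ if $i$ is marked and $a_i=0$ otherwise. For every integrable $\psi$,
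\begin{equation}\label{balance}
\EE\sum_ia_i\psi(X_i)=0,\qquad \EE\sum_ia_iY_i=c_1N.
\end{equation}
Let $\omega=\sigma\sum a_iG_i/\sum a_i^2$ (zero if nothing is marked) and $\wt X_i=X_i-a_i\omega$.

In both settings, conditionally on $\mathcal R=(a_i,\wt X_i)_i$, we have $\omega\sim\mathcal N(0,\sigma_\omega^2I_M)$. Also $\sigma_\omega\asymp N^{-1/2}$ and $|\omega|_{(s)}\lesssim\rho$ with probability $1-O(N^{-2})$. The criterion is (\ref{crit}) minus $\iota N\beta^\top\omega$, with $X_i=\wt X_i+a_i\omega$.

Below we construct an event $\mathcal E$, a set $\mathcal G\subseteq\mathcal B$ and functions $g_0>0$, $\Pi\ge1$ on $\mathcal G$, all determined by $\mathcal R$. We also construct a function $g$ on $\mathcal G$ that depends on $(\mathcal R,z_1,z_2)$. Integrals in $\beta$ are sums over supports $S$ of Lebesgue integrals on $\RR^S$. Let $\EE'$ denote expectation restricted to $\mathcal E\cap\{z_1,z_2\in\mathcal Z\}$.

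\head{Fact 1.} For any labels $y_1,y_2$ and any Borel $\mathcal A\subseteq\mathcal B$,
\[
0\le\PP(\wh\beta\in\mathcal A)-\EE'\!\int_{\mathcal A\cap\mathcal G}g\,d\beta\lesssim N^{-2},\qquad
\EE'\!\int_{\mathcal G}\Pi g\,d\beta\lesssim1+\frac{\EE|\wh I|}{s}.
\]

\head{Fact 2.} On $\mathcal E$, for every $\beta\in\mathcal G$,
\[
\iint g\,d\mu(z_1)d\mu(z_2)\ge-\frac{C\eps^2\Pi}{N}g_0,\qquad \iint g\,d\mu_1(z_1)d\mu_0(z_2)\ge\frac{g_0}{2}.
\]

\medskip
By Fact 1, the left side of (\ref{second}) equals
\[
\EE\Big[1_{\mathcal E}\int_{\mathcal A\cap\mathcal G}\iint g\,d\mu\,d\mu\,d\beta\Big]+O(N^{-2}).
\]
The two inequalities of Fact 2, followed by the last inequality of Fact 1 for one case and one control, give (\ref{goal}). It remains to prove the two facts.

\head{Proof of Fact 1. Step 1: the event $\mathcal E$.} For $\zeta=(\delta,u)\in\RR^2$ define
\[
V_b(\beta,\zeta)=\sum_i\{Y_i-p(\delta+\beta^\top\wt X_i+a_iu)\}(1,a_i,\wt X_i)+(0,\iota N,0).
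\]
The variable $u$ will stand for $\beta^\top\omega$. Let $V^*(\zeta)=(U^*,T^*,v^*)$ be the expectation of the same expression with $(\beta^*,X_i)$ in place of $(\beta,\wt X_i)$. Put $\delta^*=\alpha+\log(m_1/m_0)$ and $\zeta^*=(\delta^*,0)$. By (\ref{model}) and (\ref{balance}), at $\zeta^*$,
\begin{equation}\label{pop}
U^*=\partial_uU^*=0,\quad v^*=\partial_uv^*=0,\quad T^*\asymp N,\quad -\partial_\delta U^*\asymp N.
\end{equation}
The derivatives of $V^*$ have Euclidean norm $O(N)$.

Let $\mathcal E$ be the event that $\sigma_\omega\asymp N^{-1/2}$ and that the following hold, for all unit vectors $\xi$ with $|\xi|_0\le2s+1$.

(E1) $\sum_i\{\xi^\top(1,\wt X_i)\}^2\le CN$.

(E2) At least $cN$ indices satisfy $|\xi^\top(1,\wt X_i)|\ge c$ and $|\beta^{*\top}\wt X_i|\le C$.

(E3) $|\partial_\zeta^nV_b(\beta^*,\zeta^*)-\partial_\zeta^nV^*(\zeta^*)|_{(s)}\le CN\rho$ for $n=0,1,2$.

\noindent We have $\PP(\mathcal E^c)\lesssim N^{-2}$. Indeed, with $X_i$ in place of $\wt X_i$, (E1) and (E3) follow from Bernstein's and Hoeffding's inequalities on nets of sparse vectors. For (E2), a control satisfies the two inequalities with probability at least $c$, by Assumption 1 and the Paley--Zygmund inequality. The corresponding frequencies have uniform error $O(\rho)$, by the VC inequality on each support and a union bound. Passing to $\wt X_i$ changes only the constants, since $|\omega|_{(s)}\lesssim\rho$.

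By (E1) and the Cauchy--Schwarz inequality, if $|\beta|_0\le s$ and $|\beta-\beta^*|+|\zeta-\zeta^*|\lesssim\rho$, then
\begin{equation}\label{near}
\begin{aligned}
|\partial_\zeta^nV_b(\beta,\zeta)-\partial_\zeta^nV^*(\zeta^*)|_{(s)}&\lesssim N\rho&&(n\le2),\\
|\partial_\zeta^nV_b(\beta,\zeta)|_{(s)}&\lesssim N&&(n\le4).
\end{aligned}
\end{equation}
The Hessian of the base loss on a set $S$ of covariates is
\[
H_b=\sum_iw(\delta+\beta^\top\wt X_i+a_iu)\,(1,\wt X_{iS}+a_i\omega_S)(1,\wt X_{iS}+a_i\omega_S)^\top .
\]
All its eigenvalues are $\asymp N$ if $|S|\le2s$, $|\beta-\beta^*|_0\le2s$ and $|\beta-\beta^*|+|\zeta-\zeta^*|+|\omega_S|$ is below a small constant. For the lower bound, note that by (E1) at least half of the $cN$ indices in (E2) have $|(\beta-\beta^*)^\top\wt X_i|\le1$.

From now on assume $\mathcal E$ and $z_1,z_2\in\mathcal Z$.

\head{Step 2: localization.} Suppose that $|\omega|_{(s)}\lesssim\rho$. By (\ref{pop}) and (\ref{near}), the gradient of the smooth part of the criterion at $\theta^*=(\delta^*,\beta^*)$ is $O(N\rho)$ in $|\cdot|_{(s)}$. By (\ref{size}), $N\lambda(|\beta|_1-|\beta^*|_1)\ge-N\rho|\beta-\beta^*|$. So on the coordinates $S\cup I^*$ with $|S|\le s$, the criterion at $\theta$ exceeds its value at $\theta^*$ by at least $cN|\theta-\theta^*|^2-CN\rho|\theta-\theta^*|$, for $|\theta-\theta^*|\le c$. By convexity, whenever $|\wh I|\le s$ a minimizer exists and
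\begin{equation}\label{local}
|\wh\beta-\beta^*|\le C_1\rho,\qquad |(\wh\delta,\wh\beta^\top\omega)-\zeta^*|\le C_1\rho .
\end{equation}

\head{Step 3: two scalar equations.} Fix $\beta$ with support $S$, $|S|\le s$ and $|\beta-\beta^*|\le C_1\rho$. Give the added observations weights $t=(t_1,t_2)\in[0,1]^2$ and define
\[
(U,T,v)=V_b+\sum_kt_k\{y_k-p(\delta+\beta^\top x_k)\}(1,0,x_k),
\]
\[
F=(U,\ \beta^\top v+uT-N\lambda|\beta|_1).
\]
Put
\[
E=1+\sum_k\big(|\beta^\top x_k|+|x_{kS}|/\sqrt s\big),\qquad E_j=E+|x_{1j}|+|x_{2j}|.
\]
These are $O(\sqrt{s\Lambda})$, and as functions of $(z_1,z_2)$ they have bounded sub-Gaussian norms.

On the disc $|\zeta-\zeta^*|\le3C_1\rho$, (\ref{pop}) and (\ref{near}) show that $N^{-1}\partial_\zeta F$ is within $O(\rho)$ of a fixed bounded triangular matrix with bounded inverse. Thus $F$ has at most one zero $\zeta(t)$ in the disc. By the implicit function theorem this zero moves by $O(E/N)=O(\rho/\sqrt N)$ as $t$ varies. In particular, if it lies within $2C_1\rho$ of $\zeta^*$ for one $t$, it exists for all $t$. In that case we evaluate all quantities at $\zeta(t)$ and put
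\[
\tau(t)=\sigma_\omega T(t)\asymp\sqrt N,\qquad d(t)=\frac{v(t)-v(0)}{\tau(0)},\qquad \kappa(t)=\log\frac{T(t)}{T(0)}.
\]
Implicit differentiation and (\ref{near}) give, for $1\le n\le3$,
\begin{equation}\label{deriv}
|\partial_t^n\zeta|+|\partial_t^n\kappa|\lesssim(E/N)^n,\qquad |\partial_t^nd_j|\lesssim\sqrt N(E_j/N)^n .
\end{equation}
Since $\eps$ is small, it follows that
\begin{equation}\label{box}
|d_j|\le1/(10\sqrt\Lambda),\qquad|\kappa|\le1/(10\Lambda).
\end{equation}

For $j\in S$ let $J_j(t)$ be the point $(N\lambda\sgn\beta_j-v_j)/\tau$. For $j\notin S$ let it be the interval $[(-N\lambda-v_j)/\tau,(N\lambda-v_j)/\tau]$. Then $J_j(0)=d_j+e^\kappa J_j(t)$. Define
\[
A_j=\dist(0,J_j),\qquad l_j=\min\{\dist(0,J_j^c),\sqrt{2\Lambda}\},\qquad q_j=\bar\Phi(l_j).
\]
These are taken at $t=0$ unless an argument is shown. By (\ref{box}), $l_j(t)-l_j=O(\Lambda^{-1/2})$. Also $A_j\le2A_j(t)+1$, and $A_j=0$ if $l_j(t)\ge1$. Hence
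\begin{equation}\label{compare}
q_j\asymp q_j(t),\qquad A_j^2\lesssim A_j(t)^2+q_j(t).
\end{equation}

Let $\mathcal G$ consist of those $\beta$ as above for which $\zeta(0)$ exists within $2C_1\rho$ of $\zeta^*$, $\gamma(J_j)>0$ for $j\notin S$, and
\begin{equation}\label{good}
\sum_j(q_j+A_j^2)\le C_2s\Lambda .
\end{equation}
The constant $C_2$ is chosen in Step 5. Put $\Pi=1+s^{-1}\sum_jq_j$, so that $1\le\Pi\lesssim\Lambda$.

\head{Step 4: the density.} For $\beta\in\mathcal G$ let $\omega_S(t)=\sigma_\omega(J_j(t))_{j\in S}$. Its norm is $O(\rho)$, by (\ref{good}) and (\ref{box}). Evaluate $H_b$ at $(\zeta(t),\omega_S(t))$. With $\bar x_k=(1,x_{kS})$ and $w_k=w(\delta+\beta^\top x_k)$, put $H=H_b+\sum_kt_kw_k\bar x_k\bar x_k^\top$ and
\begin{equation}\label{density}
g_t(\beta)=\frac{T\det H}{|\det\partial_\zeta F|}\prod_{j\in S}\frac{\phi(J_j(t))}{\tau}\prod_{j\notin S}\gamma(J_j(t)).
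\end{equation}
We take $g_0=g_{(0,0)}$ and $g=g_{(1,1)}$.

Let $t=(1,1)$. The optimality conditions for $(\delta,\beta)$ are
\[
U=0,\qquad v_S+T\omega_S=N\lambda\sgn\beta_S,\qquad|v_j+T\omega_j|\le N\lambda\quad(j\notin S),
\]
all evaluated at $u=\beta^\top\omega$. For $\zeta$ in the disc they are equivalent to
\[
\zeta=\zeta(t),\qquad\omega_S=\omega_S(t),\qquad\omega_j/\sigma_\omega\in J_j(t)\quad(j\notin S),
\]
because, given the equation for $\omega_S$, the second coordinate of $F$ vanishes exactly when $u=\beta^\top\omega$.

For fixed $S$ and signs, the map $\beta_S\mapsto\omega_S(t)$ is injective on $\mathcal G$. Indeed, $(\delta,\beta_S)$ is a stationary point, with positive definite Hessian $H$, of a convex function determined by $\omega_S$. The inequalities for $j\notin S$ are almost surely strict when they hold. All minimizers have the same fitted values, so the minimizer is then unique.

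To find the Jacobian, differentiate $(U,v_S+T\omega_S)$ with $u=\beta^\top\omega$. Its derivative in $(\delta,\beta_S)$ is $-H$. Its derivative in $(\delta,\omega_S)$ is
\[
\begin{pmatrix}\partial_\delta U&(\partial_uU)\beta_S^\top\\ \partial_\delta v_S+(\partial_\delta T)\omega_S&TI+\{\partial_uv_S+(\partial_uT)\omega_S\}\beta_S^\top\end{pmatrix},
\]
whose determinant is $T^{|S|-1}\det\partial_\zeta F$ by the matrix determinant lemma. The Jacobian is therefore $\det H/(T^{|S|-1}|\det\partial_\zeta F|)$. By the change of variables formula, $\int_{\mathcal A\cap\mathcal G}g\,d\beta$ is the probability, given $(\mathcal R,z_1,z_2)$, that $\wh\beta\in\mathcal A\cap\mathcal G$ and $(\wh\delta,\wh\beta^\top\omega)$ lies in the disc.

\head{Step 5: $\mathcal G$ carries almost all the mass.} Keep $t=(1,1)$. The fit restricted to a set $S$ depends on $\omega$ only through $\omega_S$, and its residuals determine the intervals $J_j(t)$. Given $\omega_S$, it satisfies the remaining optimality conditions with probability $\prod_{j\notin S}\gamma(J_j(t))$. By a union bound over $S$, outside an event of probability $O(N^{-2})$, the inequality $|\wh I|\le s$ implies (\ref{local}) and
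\[
\sum_{j\notin\wh I}\log\frac1{\gamma(J_j(t))}\le4s\Lambda,\qquad\sum_{j\in\wh I}A_j(t)^2\le\frac{|\omega|_{(s)}^2}{\sigma_\omega^2}\lesssim s\Lambda .
\]
For $j\notin\wh I$ we have $\gamma(J_j(t))\le e^{-A_j(t)^2/2}$ and
\begin{equation}\label{qbound}
q_j(t)\le1-\gamma(J_j(t))+s/M.
\end{equation}
With (\ref{compare}) this gives (\ref{good}) for a suitable $C_2$. So $\wh\beta\in\mathcal G$, and the first claim of Fact 1 follows.

For the second claim, consider the fit without covariate $j$. Its residuals do not depend on $\omega_j$. Let $\pi_j$ be the probability, given everything except $\omega_j$, that this fit exists and violates the $j$th optimality condition. A violation forces $j\in\wh I$, so $\sum_j\EE\pi_j\le\EE|\wh I|$. On the event described at the end of Step 4, $\pi_j=1-\gamma(J_j(t))$ for $j\notin\wh I$. There, (\ref{compare}) and (\ref{qbound}) give $\Pi(\wh\beta)\lesssim1+s^{-1}\sum_j\pi_j$. This proves Fact 1.

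\head{Proof of Fact 2.} Fix $\mathcal R$ and $\beta\in\mathcal G$, so that only $z_1,z_2$ vary. Let $\|\cdot\|_r$ be the norm of $L^r(|\mu|\otimes|\mu|)$, and write $Z=O_*(a)$ if $\|Z\|_r\le C_ra$ for every finite $r$. Put
\[
\eta=\frac{\eps^2\Pi}{N}=\frac{s\Lambda^2\Pi}{N^2},\qquad L_t=\frac{g_t}{g_0}.
\]
Note that $\eta\lesssim1$, and that $L_{(1,0)}=L(z_1)$ and $L_{(0,1)}=L(z_2)$ for a single function $L$. For a function $f$ of $t$ let $Df=f(1,1)-f(1,0)-f(0,1)+f(0,0)$. With $\Delta=D\log L_t$,
\begin{equation}\label{factor}
g=g_0\,L(z_1)L(z_2)e^{\Delta}.
\end{equation}

\head{Step 1: the determinants.} Let $R(t)$ be the logarithm of the first factor in (\ref{density}). We claim that
\begin{equation}\label{R}
|R(t)-R(0)|\lesssim sE^2/N,\qquad DR=O_*(s/N^2).
\end{equation}
For $n=1,2$, the $n$th derivatives in $t$ of $\log(T/|\det\partial_\zeta F|)$ are $O((E/N)^n)$, and those of $\omega_S(t)$ are $O(\sqrt s(E/N)^n)$. The first two derivatives of $H_b$ in $(\zeta,\omega_S)$, along unit directions, have operator norm $O(N)$. Those that involve a direction in $\omega_S$ have rank at most two. Hence the $n$th derivatives in $t$ of $\log\det H_b$ are $O(s(E/N)^n)$.

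It remains to treat
\[
\frac{\det H}{\det H_b}=(1+t_1Q_{11})(1+t_2Q_{22})-t_1t_2Q_{12}^2,\qquad Q_{kl}=\sqrt{w_kw_l}\,\bar x_k^\top H_b^{-1}\bar x_l .
\]
Here $|Q_{kl}|\lesssim\min(\rho^2,sE^2/N)$. The matrix $H_b^{-1}$ differs from its value at $t=0$, which does not depend on $z_1,z_2$, by $O(\sqrt sE/N^2)$. Conditioning on $x_2$ therefore gives $Q_{12}=O_*(\sqrt s/N)$.

The derivative of $H_b$ in a direction $\xi$ of $\omega_S$ is $\chi(0,\xi)^\top+(0,\xi)\chi^\top$, where
\[
\chi=\sum_ia_iw(\delta+\beta^\top\wt X_i+a_iu)(1,\wt X_{iS}+a_i\omega_S).
\]
Consequently
\[
|\partial_{t_2}Q_{11}|\lesssim\frac{sE^3}{N^2}\big(1+|\bar x_1^\top H_b^{-1}\chi|\big).
\]
The vector $H_b^{-1}\chi$ is bounded and within $O(\sqrt sE/N)$ of its value at $t=0$. So $\sup_t|\bar x_1^\top H_b^{-1}\chi|=O_*(1)$, and $Q_{11}(1,1)-Q_{11}(1,0)=O_*(s/N^2)$. The symmetric bound holds for $Q_{22}$, and (\ref{R}) follows.

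\head{Step 2: the Gaussian factors.} We have
\[
\log L_t=R(t)-R(0)+\sum_jh_j(d_j,\kappa),
\]
where $e^{h_j(d,\kappa)}$ is the ratio of the probabilities of $J_j(0)$ under $\mathcal N(d,e^{2\kappa})$ and $\mathcal N(0,1)$. For $j\in S$ it is the ratio of the densities. On the rectangle (\ref{box}), for $1\le a+2b\le4$,
\begin{equation}\label{hder}
|\partial_d^a\partial_\kappa^bh_j|\lesssim q_j(1+l_j)^{a+2b}(1+A_j)^{\max(b,\,2-a)}.
\end{equation}

To see this, suppose first that $J_j(0)=[-u_-,u_+]$ with $u_\pm\ge1$. Up to an additive constant, $h_j=\log\{1-\bar\Phi(y_+)-\bar\Phi(y_-)\}$ with $y_\pm=e^{-\kappa}(u_\pm\mp d)$, and the argument of the logarithm exceeds $1/2$. Since $y_\pm\ge l_j-C/(1+l_j)$,
\[
|\partial_d^a\partial_\kappa^b\bar\Phi(y_\pm)|\lesssim(1+y_\pm)^{a+2b}\bar\Phi(y_\pm)\lesssim(1+l_j)^{a+2b}q_j,
\]
which gives (\ref{hder}).

Otherwise $q_j\ge\bar\Phi(1)$. For a standard normal $Z$,
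\[
h_j=\log\EE\big[e^{\theta_1Z+\theta_2Z^2}\,\big|\,Z\in J_j(0)\big]-\tfrac12d^2e^{-2\kappa}-\kappa,
\]
with $\theta_1=de^{-2\kappa}$ and $\theta_2=(1-e^{-2\kappa})/2$. Under $\mathcal N(d,e^{2\kappa})$ conditioned on $J_j(0)$, the distance from $Z$ to the point of $J_j(0)$ nearest to zero has bounded moments. So the means of $Z$ and $Z^2$ are $O(1+A_j)$ and $O((1+A_j)^2)$. A joint cumulant of order at least two that contains $Z^2$ exactly $n$ times is $O((1+A_j)^n)$. Since $\theta_1$ is linear in $d$ and $\theta_2$ is free of $d$, the chain rule gives (\ref{hder}).

Put $c_j=q_j(1+l_j)^2\lesssim1$ and define the norms
\[
\|\xi\|^2=\sum_jc_j\xi_j^2,\qquad\|\xi\|_*^2=\sum_j\xi_j^2/c_j,\qquad[\xi]^2=|\xi|^2+\eps^2\Pi\|\xi\|_*^2 .
\]
Outside its $s$ largest coordinates, a vector satisfies $\xi_j^2\le|\xi|_{(s)}^2/s$. Hence
\begin{equation}\label{norm}
\|\xi\|^2\lesssim\Lambda\Pi|\xi|_{(s)}^2 .
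\end{equation}

Let $h^{ab}=(\partial_d^a\partial_\kappa^bh_j(0,0))_j$. We now use (\ref{good}), (\ref{hder}), the boundedness of $q_j(1+l_j)^n$ for fixed $n$, and the fact that $l_j=0$ when $A_j>0$. They show that the right side of (\ref{hder}) sums over $j$ to $O(s\Lambda\Pi)$ if $a+2b\le2$, and to $O(N^2\eta)$ in all cases. They also show that $h^{10},h^{20},h^{30},h^{11}$ have squared Euclidean norms $O(s\Lambda)$, and that
\begin{equation}\label{dual}
\|h^{10}\|_*^2\lesssim s\Lambda,\qquad\|h^{20}\|_*^2\lesssim s\Lambda\Pi,\qquad\|h^{30}\|_*^2+\|h^{11}\|_*^2\lesssim N^2\eta .
\end{equation}
Since $\Pi\lesssim\Lambda$, we obtain
\begin{equation}\label{bracket}
[h^{10}]\lesssim\eps\sqrt N,\qquad[h^{20}]\lesssim N\sqrt\eta,\qquad[h^{30}]+[h^{11}]\lesssim\sqrt N(\eps+N\eta).
\end{equation}

\head{Step 3: the size of the perturbation.} Define
\[
e(z_k)=\partial_{t_k}d(0),\qquad\dot\kappa(z_k)=\partial_{t_k}\kappa(0),\qquad e^{(2)}(z_1,z_2)=\partial_{t_1}\partial_{t_2}d(0).
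\]
Call a vector {\it regular} if it is the sum of a vector of bounded Euclidean norm and a vector that is $O(\rho)$ in $|\cdot|_{(s)}$. By (\ref{norm}), its inner product with any $\xi$ is $O([\xi])$. By (\ref{near}), the first two $\zeta$-derivatives of the last block of $V_b/N$ are regular.

It follows that $\sqrt N\,d(t)$ and $\sqrt N\,e(z_k)$ are combinations of $x_1,x_2$ with bounded coefficients and of two regular vectors with coefficients $O(E)$. Likewise $N^{3/2}e^{(2)}$ is a combination of $x_1,x_2$ and a bounded number of regular vectors, with coefficients $O(E^2)$. So for each fixed $\xi$,
\begin{equation}\label{linear}
\xi^\top e(z_k)=O_*(N^{-1/2}[\xi]),\qquad\xi^\top e^{(2)}=O_*(N^{-3/2}[\xi]).
\end{equation}
Moreover, $(h^{10})^\top d(t)$ has sub-Gaussian norm $O(\eps)$, by (\ref{bracket}). By (\ref{deriv}), (\ref{R}) and (\ref{hder}),
\[
|\log L_t-(h^{10})^\top d(t)|\lesssim N^{-1}\Big(\sum_jc_jE_j^2+s\Lambda\Pi E^2\Big).
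\]
The right side has sub-exponential norm $O(s\Lambda\Pi/N)=O(\eps^2)$. Thus $\log L_t$ has sub-exponential norm $O(\eps)$, and
\begin{equation}\label{L}
\|L_t^{\pm1}\|_{20}\lesssim1,\qquad\|L_t-1\|_4\lesssim\eps .
\end{equation}
This proves the second inequality of Fact 2.

\head{Step 4: cancellation between cases and controls.} We claim that
\begin{equation}\label{cancel}
\Big\|\int e\,d\mu\Big\|\lesssim\sqrt\eta,\qquad\Big\|\iint e^{(2)}d\mu\,d\mu\Big\|\lesssim\frac{\sqrt\eta}{N}.
\end{equation}
Add the signed measure $\vartheta\mu$ to the base sample in place of the two observations. Let $F_b,v_b$ be the base terms of $F,v$, and let $\vartheta F_\mu,\vartheta v_\mu$ be the added terms. Let primes denote derivatives at $\vartheta=0$ along the zero of $F$, and let $\partial=\partial_\zeta$. Then
\begin{align*}
\zeta'&=-(\partial F_b)^{-1}F_\mu,&\zeta''&=-(\partial F_b)^{-1}\{\partial^2F_b(\zeta',\zeta')+2\partial F_\mu\zeta'\},\\
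v'&=\partial v_b\zeta'+v_\mu,&v''&=\partial v_b\zeta''+\partial^2v_b(\zeta',\zeta')+2\partial v_\mu\zeta'.
\end{align*}
The corresponding formulas for $e$ and $e^{(2)}$ are linear and bilinear in the added terms. Therefore $v'=\tau(0)\int e\,d\mu$ and $v''=\tau(0)\iint e^{(2)}d\mu\,d\mu$.

In these formulas replace $(\beta,\zeta(0),V_b)$ by $(\beta^*,\zeta^*,V^*)$, and remove the restriction of $\mu$ to $\mathcal Z$. By (\ref{near}), the derivatives of $F_b/N$ and $v_b/N$ change by $O(\rho)$ in $|\cdot|_{(s)}$. By Assumption 1(ii), so do $F_\mu,v_\mu$ and their derivatives. Hence $v'$ changes by $O(\rho)$ and $v''$ by $O(\rho/N)$.

After the replacement, $v'$ and $v''$ are derivatives of the population score for $m_1+\vartheta$ cases and $m_0-\vartheta$ controls. They are taken along the curve through $\zeta^*$ on which the population version of $(U,\beta^{*\top}v+uT)$ vanishes. This curve is
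\[
u=0,\qquad\delta=\alpha+\log\frac{m_1+\vartheta}{m_0-\vartheta},
\]
and the population score is identically zero on it. Indeed, (\ref{model}) gives $(m_1+\vartheta)(1-p)\,d\PP^1=(m_0-\vartheta)p\,d\PP^0$ for $p=p(\delta+\beta^{*\top}x)$. So the original derivatives satisfy $|v'|_{(s)}\lesssim\rho$ and $|v''|_{(s)}\lesssim\rho/N$. Now (\ref{norm}) gives (\ref{cancel}).

\head{Step 5: the square.} By Taylor's formula,
\[
h_j(d,\kappa)=h_j^{10}d+\tfrac12h_j^{20}d^2+\tfrac16h_j^{30}d^3+h_j^{01}\kappa+h_j^{11}d\kappa+r_j,
\]
where $|r_j|$ is at most $C(d^4+\kappa^2)$ times the largest bound in (\ref{hder}). Insert $d_j(t)$ and $\kappa(t)$, expand them by (\ref{deriv}), and apply $D$. The error for coordinate $j$ is at most $CE_j^4/N^2$ times the same bound, so these errors sum to $O_*(\eta)$. With (\ref{R}) this gives $\Delta=\Delta_0+\Delta_1+O_*(\eta)$, where
\begin{align*}
\Delta_0&=\sum_jh_j^{20}e_j(z_1)e_j(z_2),\\
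\Delta_1&=(h^{10})^\top e^{(2)}+\tfrac12\sum_jh_j^{30}e_j(z_1)e_j(z_2)\{e_j(z_1)+e_j(z_2)\}\\
&\qquad+(h^{11})^\top\{e(z_1)\dot\kappa(z_2)+e(z_2)\dot\kappa(z_1)\}.
\end{align*}
Apart from $(h^{10})^\top e^{(2)}$, each term is linear in one of $e(z_1),e(z_2)$. Condition on the other observation and apply (\ref{linear}). Since $[\cdot]$ is a weighted Euclidean norm, $e_j=O_*(N^{-1/2})$ and $\dot\kappa=O_*(N^{-1})$, Minkowski's inequality and (\ref{bracket}) give
\[
\Delta_0=O_*(\sqrt\eta),\qquad\Delta_1=O_*(\eps/N+\eta).
\]
In particular $\Delta^2=O_*(\eta)$. By (\ref{factor}), (\ref{L}) and $|e^\Delta-1-\Delta|\le\Delta^2e^{|\Delta|}$,
\[
\iint\frac g{g_0}\,d\mu\,d\mu=\Big(\int L\,d\mu\Big)^2+\sum_jh_j^{20}\Big(\int Le_j\,d\mu\Big)^2+\iint\Delta_1\,d\mu\,d\mu+O(\eta).
\]
Here the factor $L(z_1)L(z_2)$ was removed from the integral of $\Delta_1$, at a cost of $O(\eps(\eps/N+\eta))=O(\eta)$.

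The second term is at most $C\|\int Le\,d\mu\|^2$ in absolute value. If $\|\xi\|_*\le1$ then $[\xi]\lesssim\sqrt\Pi$. So by duality, (\ref{linear}) and (\ref{L}),
\[
\Big\|\int(L-1)e\,d\mu\Big\|\lesssim\eps\sqrt{\Pi/N}=\sqrt\eta .
\]
With (\ref{cancel}), the second term is $O(\eta)$. For the third term, (\ref{cancel}) and (\ref{dual}) give
\[
\Big|\iint\Delta_1\,d\mu\,d\mu\Big|\lesssim\frac{\sqrt\eta}{N}\big(\|h^{10}\|_*+\|h^{30}\|_*+\|h^{11}\|_*\big)\lesssim\eta .
\]
The first term is nonnegative. This proves Fact 2, and with it (\ref{goal}). $\blacksquare$

\pf{Corollary \ref{cor}} The argument applies to both estimators. For (i), take $s=M\vee\lceil\log N\rceil$.

For (iii), let $a_N\to\infty$ slowly and take the smallest integer $s\ge a_Ns_0$ that satisfies (\ref{size}). Then
\[
s\Lambda^2\lesssim a_Ns_0\Lambda_0^2+(\log N+N\lambda^2k^*)\Lambda_0=o(N),
\]
and $\PP_{pros}(|\wh I|>s)\le1/a_N$.

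For (ii), put $k=k^*\vee1$. We may assume that $k\lambda^2\log(eM)$ is small. Take the smallest integer $s\ge(C_3+3)k$ with $s\Lambda\ge2N\lambda^2k$, where $C_3$ is fixed below. Then $s\Lambda\lesssim N\lambda^2k$, so it suffices to control $|\wh I|$. We adapt the sparsity argument of Bickel, Ritov and Tsybakov (2009).

Condition on the number of cases. With probability $1-O(N^{-2})$, both classes have size $\asymp N$, (E1) and (E2) hold for the $X_i$, and every partial derivative of the smooth part of the criterion at $\theta^*$ is at most $N\lambda/2$ in absolute value. For $S\supseteq I^*$ with $|S|\le s$, the criterion restricted to $S$ then exceeds its value at $\theta^*$ by at least $cN|\theta-\theta^*|^2-CN\lambda\sqrt k|\theta-\theta^*|$, for $|\theta-\theta^*|\le c$. Its minimizer $\theta_S$ thus satisfies $|\theta_S-\theta^*|\lesssim\lambda\sqrt k$.

By (E1), the gradients at $\theta_S$ and $\theta^*$ differ by $O(N\lambda\sqrt k)$ in $|\cdot|_{(s)}$. They differ by at least $N\lambda/2$ at each non-zero slope of $\theta_S$, so there are at most $C_3k$ such slopes. Choose $S$ to make the criterion smallest. The support of $\theta_S$, together with $I^*$ and any one further covariate, has at most $s$ elements. So $\theta_S$ satisfies every optimality condition, and $|\wh I|\le C_3k$.

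On the exceptional event, $|\wh I|\le N$ whenever a minimizer exists, since a sparsest minimizer uses linearly independent columns. A minimizer exists unless a class is empty or $\iota|\omega|_\infty\ge\lambda$, and this has probability at most $1/M$. Hence $\EE_{pros}|\wh I|\le C_3k+2\le s$ and $\PP_{pros}(|\wh I|>s)\lesssim N^{-2}$. $\blacksquare$

\pf{Theorem \ref{lower}}

\head{Part (i).} Let $\D_*$ be the maximum of $\D$ over $n_1\in[N/10,9N/10]$. We may assume that $\D_*\le0.01$.

Fix $m\in[N/4,N/2]$, $\pi=m/N$ and a small constant $\epsilon$. Let $\mathbf X$ be the data matrix and $\bar{\mathbf X}=(1,\mathbf X)$. If $M$ and $N/M$ are large, then with probability at least $0.99$:
\begin{itemize}
\item $N^{-1}\bar{\mathbf X}^\top\bar{\mathbf X}$ is within $\epsilon$ of the identity in operator norm;
\item every submatrix of $\bar{\mathbf X}$ with at most $\epsilon^2N$ rows has squared operator norm at most $\epsilon N$;
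\item $|\mathbf X^\top(Y-\pi)|^2=(1+O(\epsilon))NM\pi(1-\pi)$.
\end{itemize}
For parameters within distance $\epsilon^2/2$ of $({\rm logit}\,\pi,0)$, at most $\epsilon^2N$ linear predictors then differ from ${\rm logit}\,\pi$ by more than $\epsilon$. The Hessian on this ball is therefore $N\pi(1-\pi)(I+O(\epsilon))$. So the minimizer lies in the ball, and
\[
Z:=\sqrt N|\wh\beta|=(1+O(\epsilon))\sqrt{M/\{\pi(1-\pi)\}} .
\]
For two matrices with these properties, the gradients on the ball differ by at most $C\sqrt N$ times their Frobenius distance. By strong convexity, $Z$ is $C$-Lipschitz on this set of matrices. Lipschitz extension and Gaussian concentration give numbers $z_m$ with $\PP_m(|Z-z_m|>C_4)\le0.02$.

By the last display, $z_m$ decreases by at least $c\sqrt M$ as $m$ goes from $N/4$ to $N/2$. The laws of $\wh\beta$ under $\PP_m$ and $\PP_{m+1}$ are within $2\D_*+O(N^{-1/2})$ of each other, so $|z_{m+1}-z_m|\le2C_4$. Let $f(m)$ be the $\PP_m$-probability that $\lfloor Z/(10C_4)\rfloor$ is even. Then $f$ alternates at least $c\sqrt M$ times between values at least $0.98$ and values at most $0.02$.

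Let $b_\pi$ be the ${\rm Bin}(N,\pi)$ probabilities and $P(\pi)=\sum_mb_\pi(m)f(m)$. We have $|P(m/N)-f(m)|\le\D_*$ for $N/10\le m\le9N/10$. Take a smooth $\psi$ with values in $[0,1]$, equal to one on $[1/4,1/2]$ and supported in $[0.2,0.8]$. The alternation and the Cauchy--Schwarz inequality give
\[
W:=\int\psi\,(P')^2\,d\pi\gtrsim M .
\]

On the other hand, $P'(\pi)={\rm Cov}_\pi(f(B),B)/\{\pi(1-\pi)\}$ for $B\sim b_\pi$. So on the support of $\psi$,
\[
P'(\pi)^2\lesssim N\,{\rm Var}_\pi f(B)\le N\Big\{\sum_mb_\pi(m)P(m/N)^2-P(\pi)^2+2\D_*+2e^{-cN}\Big\}.
\]
The mean and variance of the beta distribution give $\int\psi\,b_\pi(m)\,d\pi=\psi(m/N)/N+O(N^{-2})$. The Riemann sum of $\psi P^2$ differs from its integral by at most $N^{-1}\int|(\psi P^2)'|\lesssim N^{-1}(1+\sqrt W)$. Hence $W\lesssim N\D_*+1+\sqrt W$. Thus $M\lesssim N\D_*+1$, which proves (i).

\head{Part (ii).} With $\pi=m/N$ and $x_m=\lambda\sqrt{N/\{\pi(1-\pi)\}}$, the optimality conditions give
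\[
\PP_m(\wh I=\emptyset)=\{1-2\bar\Phi(x_m)\}^M .
\]
Choose $\lambda$ so that $2M\bar\Phi(x_{n_1})=\upsilon$, a fixed positive number. Then $x_{n_1}^2\sim2\log M$. For $m=n_1+z\sqrt{6N/25}$ with $z$ bounded, $2M\bar\Phi(x_m)=\upsilon e^{az/\sqrt6}+o(1)$. The two limits are therefore $e^{-\upsilon}$ and $\EE\exp(-\upsilon e^{aZ/\sqrt6})$, with $Z$ standard normal. Their derivatives at $\upsilon=0$ are $-1$ and $-e^{a^2/12}$, so they differ for small $\upsilon$.

To bound $\EE_{pros}|\wh I|$, we use the inequality
\begin{equation}\label{brier}
(y-p)^2\le(y-\pi)^2-2\pi(1-\pi)(y-p)({\rm logit}\,p-{\rm logit}\,\pi),
\end{equation}
for $y\in\{0,1\}$, $p\in(0,1)$ and $\pi\in[0.39,0.5]$. To prove it, let $\varphi(u)=\pi/(1-u)-(1-\pi)/u$. This function is increasing, and $-1\le\varphi(\pi)\le0$. For some $\bar u$ between $\pi$ and $p$,
\[
\pi(1-\pi)({\rm logit}\,p-{\rm logit}\,\pi)-(p-\pi)=\int_\pi^p(u-\pi)\varphi(u)\,du=\tfrac12(p-\pi)^2\varphi(\bar u).
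\]
So (\ref{brier}) reduces to $(y-p)\varphi(\bar u)\le1$. This holds because $-1\le\varphi(\bar u)\le1/(1-p)$ when $p\ge\pi$, and $-1/p\le\varphi(\bar u)\le0$ when $p<\pi$.

Sum (\ref{brier}) over the fitted probabilities of the fit without covariate $j$. By the optimality conditions, the subtracted terms add up to $2\pi(1-\pi)N\lambda|\beta|_1\ge0$. The residual vector $r$ of this fit therefore has $|r|^2\le N\pi(1-\pi)$, and it is independent of the $j$th column $\mathbf X_j$. Hence
\[
\PP_m(j\in\wh I)\le\PP_m(|\mathbf X_j^\top r|\ge N\lambda)\le2\bar\Phi(x_m).
\]
It follows that $\EE_m|\wh I|\le Ce^{C|z|}$ for $\pi\in[0.39,0.5]$, with $C$ depending on $a$ and $\upsilon$. Averaging over $m$ gives $\EE_{pros}|\wh I|\le C+2Me^{-cN}=O(1)$.

\head{Part (iii).} Let $n_{xy}$ be the four cell counts, so that
\[
e^{\wh\beta}=\frac{n_{00}n_{11}}{n_{01}n_{10}}.
\]
Under retrospective sampling the table is determined by two counts. So with probability tending to one, $e^{\wh\beta}$ lies in a fixed set $\mathcal A$ of $O(N^{1.02})$ positive rationals.

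Under prospective sampling each table has probability $O(N^{-3/2})$. By unimodality of the binomial law, an integer $j\le N^{0.6}$ divides two given counts with probability $O((j^{-1}+N^{-1/2})^2)$. With probability tending to one, any two counts differ by a non-zero amount less than $N^{0.6}$. So with probability tending to one, all pairwise greatest common divisors are at most $N^{0.1}$, and then
\[
\gcd(n_{00}n_{11},\,n_{01}n_{10})\le N^{0.4}.
\]
The ratio and this divisor determine both products. By the divisor bound they leave $N^{o(1)}$ possible tables. Therefore
\[
\PP_{pros}(e^{\wh\beta}\in\mathcal A)\le N^{1.02+0.4-1.5+o(1)}+o(1)\to0.\qquad\blacksquare
\]

\end{document}
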